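\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{On a short convergence proof for two time-scale stochastic approximation
with Markov noise and off-policy temporal difference learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems of Karmakar, Maity and Bhatnagar
(2016): almost sure convergence of two time-scale stochastic approximation with Markov noise,
and of TDC with importance weighting. For the first, we show that every limit point of the
iterates is reached, up to second order, by one Euler step from a limit point. This alone
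forces convergence, so no trajectory has to be interpolated or tracked, and the assumption on
Lyapunov functions can be dropped. For the second, a single supermartingale suffices, and the
assumption that the iterates are bounded can be dropped.
\end{abstract}

\section{Introduction}

In off-policy evaluation one observes a single trajectory of a finite Markov decision process
(MDP) run under a behaviour policy, and wants the value function of a different, target policy.
With linear function approximation, ordinary temporal difference learning can diverge on this
task \cite{baird}. The TDC algorithm \cite{sutton,maei} repairs this with a correction term,
which is learnt on a second, faster time-scale.

Karmakar, Maity and Bhatnagar \cite{kmb} proved that TDC with importance weighting converges
almost surely if its iterates stay bounded. They deduce this from their main result
\cite[Theorem 3.1]{kmb}, a convergence theorem for nonlinear two time-scale recursions with
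Markov noise, which is a special case of the theory in \cite{kb}. That theory builds on
\cite{borkar97,borkar06} and compares the iterates with an ordinary differential equation
(o.d.e.) in three stages:
\begin{enumerate}
\item the iterates are interpolated, and a tracking lemma compares the resulting path with a
non-autonomous o.d.e.\ driven by the noise;
\item limits are extracted and identified in a space of continuous paths and in a space of
measure-valued functions of time;
\item the limit set is located through the theory of chain transitive sets, with a Lyapunov
function in both variables on the faster time-scale.
\end{enumerate}
Later work along o.d.e.\ lines covers set-valued drifts \cite{yaji}, constrained algorithms
with eligibility traces \cite{yu}, and non-compact noise together with boundedness of the
iterates \cite{mahadevan}. The last of these proves convergence of unprojected TDC($\lambda$),
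using rescaled interpolations and the Arzel\`a--Ascoli theorem on each time-scale. These
papers, like \cite{kb}, treat settings that we do not.

Here we prove the main result of \cite{kmb}, at full strength, without the three stages above.
Starting from a limit point $p$ of the iterates, we go \emph{back} by a short time $\tau$ and
find a limit point $q$ with $p=q+\tau F(q)+O(\tau^2)$, where $F$ is the averaged drift. This
only requires averaging the noise at the one frozen point $q$. A compact set with this property
cannot be pulled closer to an equilibrium by the flow of $F$. If the equilibrium is globally
asymptotically stable, the set must therefore be that point. The same argument serves for both
time-scales. Its tools are martingale convergence, weak compactness of measures on a compact
space, and Lipschitz dependence of an o.d.e.\ on its initial condition.

The ingredients have precedents. Our averaging lemma is Breiman's argument \cite{breiman} with
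step-sizes as weights, and the same martingale appears in \cite{borkar06,kb}. The backward step
is a quantitative, time-reversed form of Nagumo's tangency condition \cite{nagumo}. It takes
the place of invariance of the limit set, which is classically derived from tracking
\cite{benaim}. Short windows along convergent subsequences are used, together with a Lyapunov
function, in Chen's trajectory-subsequence method \cite{chen}. Our contribution is to reduce the
two time-scale theorem to the backward step, applied first to the slices of the limit set and
then to its projection.

The TDC theorem of \cite{kmb} follows in a few lines. We also give it a direct proof that does
not assume bounded iterates. That this assumption can be removed was already shown, under their
own conditions, by Mahadevan et al.\ \cite{mahadevan}; our point is that three short steps are
enough. We use a quadratic function from singular perturbation theory, as in
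\cite{gupta,vidyasagar}, and the almost supermartingale argument of \cite{rs}. Vidyasagar
\cite{vidyasagar} combines these two when the weighted conditional bias of the noise is
summable, which in general fails for Markov noise. We remove the bias by perturbing the Lyapunov
function \cite{ky} with a solution of the Poisson equation, as Liu, Xie and Zhang \cite{liu} do
on a single time-scale.

Section \ref{back} recalls the algorithm. Section \ref{general} proves the general theorem and
Section \ref{tdc} treats TDC; neither proof depends on the other. Section \ref{concl} concludes.

\section{Background on TDC with importance weighting}
\label{back}

The MDP has finite state space $S$, finitely many actions, transition kernel $p$, expected
reward $r$ and discount factor $\gamma\in(0,1)$. The target policy is $\pi$ and the behaviour
policy is $\pi_b$. We observe the states, actions and rewards $(X_n,A_n,R_n)$, $n\ge0$,
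generated by $\pi_b$. Thus, if $\mathcal G_n$ is generated by the initial parameters and the
history up to and including $X_n$,
\begin{gather*}
P(A_n=a,X_{n+1}=s'\mid\mathcal G_n)=\pi_b(a|X_n)\,p(s'|X_n,a),\\
E[R_n\mid\mathcal G_n,A_n,X_{n+1}]=r(X_n,A_n,X_{n+1}).
\end{gather*}
Rewards have finite conditional second moments. The model being finite and time-homogeneous,
this means that $E[R_n^2\mid\mathcal G_n]$ is bounded by a constant, which is also how the
hypothesis is used in \cite{kmb}.

Given features $\phi:S\to\mathbb R^d$, we write
\begin{enumerate}[label=(\roman*)]
\item $\phi_n=\phi(X_n)$ and $\rho_n=\pi(A_n|X_n)/\pi_b(A_n|X_n)$,
\item $\delta_n(\theta)=R_n+\gamma\theta^T\phi_{n+1}-\theta^T\phi_n$,
\item $A=E_\nu[\rho_0\phi_0(\phi_0-\gamma\phi_1)^T]$, $C=E_\nu[\phi_0\phi_0^T]$ and
$\beta=E_\nu[\rho_0R_0\phi_0]$,
\end{enumerate}
where under $E_\nu$ the state $X_0$ has the stationary distribution $\nu$ of $\{X_n\}$. The
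TD(0) solution is the root $\theta^*$ of $A\theta=\beta$. TDC with importance weighting
\cite{maei}, called ONTDC in \cite{kmb}, is the pair of recursions
\begin{align}
\theta_{n+1}&=\theta_n+a(n)\,\rho_n\big[\delta_n(\theta_n)\phi_n-\gamma\phi_{n+1}\phi_n^Tw_n\big],
\label{tdc_slow}\\
w_{n+1}&=w_n+b(n)\big[\rho_n\delta_n(\theta_n)-\phi_n^Tw_n\big]\phi_n.\label{tdc_fast}
\end{align}

\section{Almost sure convergence proofs}

\subsection{Two time-scale recursions with Markov noise}
\label{general}

Let $\theta_n\in\mathbb R^d$ and $w_n\in\mathbb R^k$ satisfy
\begin{align}
\theta_{n+1}&=\theta_n+a(n)\big[h(\theta_n,w_n,Z^{(1)}_n)+M^{(1)}_{n+1}\big],\label{slow}\\
w_{n+1}&=w_n+b(n)\big[g(\theta_n,w_n,Z^{(2)}_n)+M^{(2)}_{n+1}\big].\label{fast}
\end{align}
An equilibrium is \emph{globally asymptotically stable} if it is Lyapunov stable and every
trajectory converges to it. The assumptions, for $i=1,2$, are numbered as in \cite{kmb}.
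\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $\{Z^{(i)}_n\}$ is a Markov chain, in its own filtration, on a compact metric space
$S^{(i)}$, with kernel $p^{(i)}(dy|z)$.
\item $h$ and $g$ are jointly continuous. For each $z$ they are $L$-Lipschitz in $(\theta,w)$
for the norm $\|\theta\|+\|w\|$, with $L$ independent of $z$.
\item $\{M^{(i)}_n\}$ is a martingale difference sequence for the filtration $\{\mathcal F_n\}$
generated by the iterates and all the noise, and
$E[\|M^{(i)}_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|\theta_n\|^2+\|w_n\|^2)$.
\item The scalars $a(n),b(n)$ are positive and non-increasing,
$\sum_n a(n)=\sum_n b(n)=\infty$, $\sum_n(a(n)^2+b(n)^2)<\infty$ and $a(n)/b(n)\to0$.
\item $z\mapsto p^{(i)}(\cdot|z)$ is weakly continuous.
\item $p^{(2)}$ has a unique stationary distribution $\Gamma^{(2)}$. Put
$\hat g(\theta,w)=\int g(\theta,w,z)\,\Gamma^{(2)}(dz)$. For each $\theta$, the o.d.e.\
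$\dot w=\hat g(\theta,w)$ has a globally asymptotically stable equilibrium $\lambda(\theta)$,
and $\lambda$ is $K$-Lipschitz.
\item $p^{(1)}$ has a unique stationary distribution $\Gamma^{(1)}$. Put
$\hat h(\theta)=\int h(\theta,\lambda(\theta),z)\,\Gamma^{(1)}(dz)$. The o.d.e.\
$\dot\theta=\hat h(\theta)$ has a globally asymptotically stable equilibrium $\theta^*$.
\item $\sup_n(\|\theta_n\|+\|w_n\|)<\infty$ a.s.
\end{enumerate}
Both $\hat g$ and $\hat h$ are then Lipschitz. In \cite{kmb}, \textbf{(A6)} also asks for
Lyapunov functions for the equilibria $\lambda(\theta)$ that are jointly continuously
differentiable in $(\theta,w)$. We do not need them.

\begin{thm}[{cf.\ \cite[Theorem 3.1]{kmb}}]
\label{main}
If \textbf{(A1)}--\textbf{(A8)} hold, then $(\theta_n,w_n)\to(\theta^*,\lambda(\theta^*))$
almost surely.
\end{thm}

We need one lemma about the noise and one about the o.d.e. Neither involves the iterates.

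\begin{lem}[Averaging]
\label{avg}
Let $(Z,\Gamma,c)$ be $(Z^{(1)},\Gamma^{(1)},a)$ or $(Z^{(2)},\Gamma^{(2)},b)$. Outside a single
null set the following holds. Along any sequence of pairs $m<n$ with $m\to\infty$ and
$\sum_{j=m}^{n-1}c(j)\to\tau\in(0,\infty)$,
\[
\sum_{j=m}^{n-1}c(j)f(Z_j)\to\tau\int f\,d\Gamma\qquad\text{for every continuous } f.
\]
\end{lem}

\begin{proof}
Let $P$ be the transition operator of $Z$. If $u$ is continuous then so is $Pu$, by
\textbf{(A5)}, and
\[
\sum_j c(j)(Pu-u)(Z_j)=\sum_j c(j)\big[Pu(Z_j)-u(Z_{j+1})\big]
+\sum_j c(j)\big[u(Z_{j+1})-u(Z_j)\big]
\]
converges a.s. Indeed, the first series on the right is an $L^2$-bounded martingale, and the
second converges by Dirichlet's test, since $c(j)\downarrow0$. Fix a sample point at which this
holds for all $u$ in a countable, uniformly dense set of continuous functions.

The measures $\sum_{j=m}^{n-1}c(j)\delta_{Z_j}$ have bounded mass on a compact metric space, so
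they are weakly relatively compact. Any limit point $\mu$ has mass $\tau$. By the Cauchy
criterion, $\int(Pu-u)\,d\mu=0$ for $u$ in the dense set, and hence for all continuous $u$. So
$\mu/\tau$ is stationary, that is, $\mu=\tau\Gamma$.
\end{proof}

\begin{lem}[Backward step]
\label{step}
Let $F$ be Lipschitz and let $x^*$ be a globally asymptotically stable equilibrium of
$\dot x=F(x)$. Let $H$ be a non-empty compact set and $K_0$ a constant. Suppose that for every
$p\in H$ and $\tau\in(0,1]$ there is $q\in H$ with
\[
\|p-q-\tau F(q)\|\le K_0\tau^2 .
\]
Then $H=\{x^*\}$.
\end{lem}

\begin{proof}
Let $\Phi_t$ be the flow and $D(t)=\max_{p\in H}\|\Phi_t(p)-x^*\|$. Since
$\Phi_\tau(q)=q+\tau F(q)+O(\tau^2)$ uniformly on $H$, each $p\in H$ is within $K_1\tau^2$ of
$\Phi_\tau(H)$, for some constant $K_1$. The map $\Phi_t$ is $e^{\ell t}$-Lipschitz, where
$\ell$ is the Lipschitz constant of $F$. Hence
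\[
D(t)\le D(t+\tau)+K_1e^{\ell t}\tau^2 .
\]
Summing over $N$ steps of length $\tau=T/N$ gives $D(0)\le D(T)+K_1e^{\ell T}T^2/N$. Letting
$N\to\infty$, we get $D(0)\le D(T)$ for every $T>0$.

Given $\epsilon>0$, take an open ball $W$ around $x^*$ from which trajectories stay within
$\epsilon$ of $x^*$. The open sets $\Phi_t^{-1}(W)$, $t\ge0$, cover $H$, so finitely many of them
do. Thus $D(T)\le\epsilon$ for large $T$, and so $D(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For each integer $N$, the series
$\sum_n a(n)M^{(1)}_{n+1}I_{\{\|\theta_n\|+\|w_n\|\le N\}}$ is an $L^2$-bounded martingale, by
\textbf{(A3)} and \textbf{(A4)}. By \textbf{(A8)}, $\sum_n a(n)M^{(1)}_{n+1}$ therefore converges
a.s., and likewise $\sum_n b(n)M^{(2)}_{n+1}$. Fix a sample point at which both series converge,
the iterates are bounded, and Lemma \ref{avg} applies to both chains. Let $B$ bound $\|h\|$ and
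$\|g\|$ along this path. Let $\Lambda$ be the set of limit points of $(\theta_n,w_n)$; it is
non-empty and compact.

\medskip\noindent\emph{Step 1: going back by time $\tau$.}
Take $(\theta,w)\in\Lambda$, $\tau\in(0,1]$ and $c\in\{a,b\}$. Let $n\to\infty$ along a
subsequence with $(\theta_n,w_n)\to(\theta,w)$, and let $m=m(n)$ be the largest index with
$\sum_{j=m}^{n-1}c(j)\ge\tau$. As $\sum_j c(j)=\infty$ and $c(j)\to0$, this index exists for
large $n$, it tends to infinity, and the sum tends to $\tau$. Passing to a further subsequence,
we may assume $(\theta_m,w_m)\to(\theta',w')\in\Lambda$. The tails of the martingale series
vanish, so \eqref{slow} and \eqref{fast} give, uniformly in $m\le i\le n$,
\begin{equation}
\label{window}
\|\theta_i-\theta'\|\le B\sum_{j=m}^{n-1}a(j)+o(1),\qquad
\|w_i-w'\|\le B\sum_{j=m}^{n-1}b(j)+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the faster time-scale.}
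Choose $c=b$. Since $a(j)/b(j)\to0$, \eqref{window} becomes $\|\theta_i-\theta'\|=o(1)$ and
$\|w_i-w'\|\le B\tau+o(1)$. Taking $i=n$ shows that $\theta'=\theta$. In the identity
\[
w_n-w_m=\sum_{j=m}^{n-1}b(j)\,g(\theta_j,w_j,Z^{(2)}_j)+o(1),
\]
replace each $(\theta_j,w_j)$ by $(\theta,w')$. By \textbf{(A2)} the error is at most
$LB\tau^2+o(1)$. Lemma \ref{avg} with $f=g(\theta,w',\cdot)$ now gives
\[
\|w-w'-\tau\hat g(\theta,w')\|\le LB\tau^2 .
\]
Both $w$ and $w'$ lie in the compact slice $\{x:(\theta,x)\in\Lambda\}$, and $w$ was an arbitrary
point of it. By Lemma \ref{step}, the slice is $\{\lambda(\theta)\}$. So $\Lambda$ lies in the
graph of $\lambda$. As the iterates are bounded and $\lambda$ is continuous,
$w_j-\lambda(\theta_j)\to0$ along the whole sequence.

\medskip\noindent\emph{Step 3: the slower time-scale.}
Choose $c=a$. Then \eqref{window} gives $\|\theta_i-\theta'\|\le B\tau+o(1)$, and hence
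$\|w_i-\lambda(\theta')\|\le KB\tau+o(1)$ by Step 2. In the identity
\[
\theta_n-\theta_m=\sum_{j=m}^{n-1}a(j)\,h(\theta_j,w_j,Z^{(1)}_j)+o(1),
\]
replace each $(\theta_j,w_j)$ by $(\theta',\lambda(\theta'))$. By \textbf{(A2)} and Lemma
\ref{avg} with $f=h(\theta',\lambda(\theta'),\cdot)$,
\[
\|\theta-\theta'-\tau\hat h(\theta')\|\le L(1+K)B\tau^2 .
\]
By Lemma \ref{step}, the projection of $\Lambda$ on the $\theta$-coordinate is $\{\theta^*\}$.
Hence $\Lambda=\{(\theta^*,\lambda(\theta^*))\}$.
\end{proof}

\begin{rmk}
In Step 2 the backward step stays inside one slice of $\Lambda$. Stability of the faster o.d.e.\
is thus used for one $\theta$ at a time, which is why no joint Lyapunov function is needed. The
windows and the functions $f$ depend on the sample point. This is allowed because the null set
in Lemma \ref{avg} depends on neither.
\end{rmk}

\subsection{Convergence of ONTDC}
\label{tdc}

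\begin{thm}[{cf.\ \cite[Theorem 3.2]{kmb}}]
\label{th_tdc}
In the setting of Section \ref{back}, suppose that
\begin{enumerate}[label=(\roman*)]
\item the step-sizes satisfy \textbf{(A4)},
\item the chain $\{X_n\}$ is irreducible,
\item $A$ and $C$ are non-singular, and
\item $\pi_b(a|s)>0$ for every state $s$ and action $a$.
\end{enumerate}
Then the iterates \eqref{tdc_slow}--\eqref{tdc_fast} satisfy $\theta_n\to\theta^*=A^{-1}\beta$
and $w_n\to0$ almost surely.
\end{thm}

\begin{proof}
Write $E_n=E[\,\cdot\mid\mathcal G_n]$. Constants in $O(\cdot)$ are deterministic. By
conditioning on events $\{\|\theta_0\|+\|w_0\|\le N\}\in\mathcal G_0$, we may assume that the
initial values are bounded, so that all iterates are square integrable.

\medskip\noindent\emph{Step 1: the averaged drift.}
The increments in \eqref{tdc_slow} and \eqref{tdc_fast} have conditional means
$a(n)h(\theta_n,w_n,X_n)$ and $b(n)g(\theta_n,w_n,X_n)$, with $h$ and $g$ affine in $(\theta,w)$.
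A bar will denote the average over the state under $\nu$. Since $E_n\rho_n=1$, we have
$\gamma E_\nu[\rho_0\phi_1\phi_0^T]=C-A^T$. Therefore $\bar g=\beta-A\theta-Cw$ and
$\bar h=\bar g+A^Tw$. In the coordinates
\[
y=(e,v),\qquad e=\theta-\theta^*,\qquad v=w+C^{-1}Ae,
\]
this reads
\begin{equation}
\label{mean}
\bar g=-Cv,\qquad \bar h=-Ge+(A^T-C)v,\qquad\text{where } G=A^TC^{-1}A .
\end{equation}
By (iii), the symmetric matrices $C$ and $G$ are positive definite. Let $\kappa>0$ be a lower
bound for their eigenvalues.

\medskip\noindent\emph{Step 2: the squared norm.}
Let $V_n=1+\|y_n\|^2$. The features and the weights $\rho_n$ are bounded, so is $E_nR_n^2$, and
$a(n)=O(b(n))$. Hence
\begin{equation}
\label{incr}
E_n\|y_{n+1}-y_n\|^2=O(b(n)^2V_n).
\end{equation}
Expanding the square,
\begin{equation}
\label{square}
E_nV_{n+1}=V_n+a(n)q_1(y_n,X_n)+b(n)q_2(y_n,X_n)+O(b(n)^2V_n),
\end{equation}
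where $q_1=2(e+A^TC^{-1}v)^Th$ and $q_2=2v^Tg$ are, for each state, polynomials of degree at most
two in $y$. By \eqref{mean}, $\bar q_2\le-2\kappa\|v\|^2$ and
\[
\bar q_1\le-2\kappa\|e\|^2+O(\|e\|\|v\|+\|v\|^2)\le-\kappa\|e\|^2+O(\|v\|^2).
\]
Since $a(n)/b(n)\to0$, for all large $n$ and all $y$ we get
\begin{equation}
\label{drift}
a(n)\bar q_1(y)+b(n)\bar q_2(y)\le-\kappa a(n)\|y\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: replacing $q_i$ by $\bar q_i$.}
Let $P$ be the transition matrix of $\{X_n\}$. By irreducibility, the left kernel of $I-P$ is
spanned by $\nu$, so its range consists of all functions with $\nu$-mean zero. Solving
coefficient by coefficient, we find polynomials $u_i(y,s)$ of degree at most two in $y$ with
\begin{equation}
\label{poisson}
q_i+Pu_i=\bar q_i+u_i,\qquad i=1,2,
\end{equation}
where $P$ acts on the state $s$. Put
\[
U_n=V_n+a(n)u_1(y_n,X_n)+b(n)u_2(y_n,X_n)=\big(1+O(b(n))\big)V_n .
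\]
We have $u_i(y+\Delta,s)-u_i(y,s)=O((1+\|y\|)\|\Delta\|+\|\Delta\|^2)$. So \eqref{incr} and the
Cauchy--Schwarz inequality give
\[
E_nu_i(y_{n+1},X_{n+1})=Pu_i(y_n,X_n)+O(b(n)V_n),
\]
and both sides are $O(V_n)$. Together with \eqref{square} and \eqref{poisson}, this yields
\[
E_nU_{n+1}=U_n+a(n)\bar q_1(y_n)+b(n)\bar q_2(y_n)+O(\epsilon_nV_n),
\]
where $\epsilon_n=b(n)^2+[a(n)-a(n+1)]+[b(n)-b(n+1)]$ is non-negative and summable. By
\eqref{drift}, there are constants $n_0$ and $K_2$ such that, for $n\ge n_0$, $U_n\ge V_n/2$ and
\[
E_nU_{n+1}\le(1+K_2\epsilon_n)U_n-\kappa a(n)\|y_n\|^2 .
\]
We finish as in \cite{rs}. The products $\Pi_n=\prod_{j<n}(1+K_2\epsilon_j)$ increase to a finite
limit, and
\[
\frac{U_n}{\Pi_n}+\kappa\sum_{j=n_0}^{n-1}\frac{a(j)\|y_j\|^2}{\Pi_{j+1}},\qquad n\ge n_0,
\]
is a non-negative supermartingale, so it converges a.s. Hence, almost surely,
$\sum_n a(n)\|y_n\|^2<\infty$ and $U_n$ converges. Then $V_n=1+\|y_n\|^2$ converges too, and
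$\sum_n a(n)=\infty$ forces $y_n\to0$.
\end{proof}

\begin{rmk}
Theorem 3.2 of \cite{kmb} assumes in addition that the iterates are a.s.\ bounded. In that case
one may stop after Step 1 and apply Theorem \ref{main} with $Z^{(1)}_n=Z^{(2)}_n=X_n$. Indeed,
\textbf{(A1)}, \textbf{(A2)} and \textbf{(A5)} hold because $S$ is finite and $h,g$ are affine,
and \textbf{(A3)} holds by the moment bound on the rewards. By \eqref{mean}, the two o.d.e.s are
$\dot v=-Cv$ and $\dot e=-Ge$, which gives \textbf{(A6)} and \textbf{(A7)}.
\end{rmk}

\begin{rmk}
Neither proof uses aperiodicity, a mixing rate, or any relation between the two step-size
sequences other than $a(n)/b(n)\to0$.
\end{rmk}

\section{Conclusion}
\label{concl}

The convergence theorem of \cite{kmb} for two time-scale recursions with Markov noise follows
from a weighted law of large numbers and one backward Euler step inside the limit set. For ONTDC,
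a corrected squared norm gives boundedness and convergence together. The algorithm is unchanged,
so we refer to \cite{kmb} for experiments. It would be interesting to see whether the backward
step also shortens the analysis of controlled Markov noise in \cite{kb,yaji}, where the averaged
drift is set-valued.

\end{document}
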